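# Cluster expansion for the inverse Ising problem on lattices and planar graphs: mean-square convergence at every temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of the couplings and the entropy of an Ising model from its one- and two-point correlations. The total interaction felt by each spin is assumed bounded by an arbitrary constant. Errors are measured per spin, in mean square for the couplings. We prove that the $L_1$-constrained pairwise fit to any subset of spins obeys an area law. For finite-range lattice models, the cluster expansion of Cocco and Monasson, built from these fits and summed with Fejér factors up to diameter $R$, has error $O(1/R)$ whatever the correlation length. In two dimensions, no method of range $R$ improves the worst-case error on the couplings by more than a logarithm. When the graph is unknown but planar or finite-dimensional, a linear program selects the clusters and reaches any fixed accuracy in polynomial time, from the correlations of $O(\log N)$ configurations. For zero-field ferromagnets on arbitrary graphs we also prove a bound at every site: the error of mean-field inversion, divided by the correlation, is square-summable.

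## I. Introduction

The Ising model assigns a probability to each configuration of $N$ binary spins, given $N$ fields and $\frac12N(N-1)$ couplings. In the inverse problem one knows the magnetizations and the pair correlations, and asks for the interactions that produce them and for the entropy of the model. These are variants B and C in the classification of Cocco and Monasson [1]. On general graphs they are computationally hard [3,4].

Cocco and Monasson [1,2] proposed to fit small clusters of spins and add up the results. Their central claim is that the clusters need not grow with the correlation length, so that the inverse problem can be local when the direct problem is not. They supported it with calculations on solvable models and with simulations, and attributed it to the short range of the inverse susceptibility. They also found that their series, ordered by cluster size, diverges for a chain with a large correlation length.

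Three questions follow. Does a fit to part of a system say anything about the true couplings? Can the series be summed? Can suitable clusters be found when the graph is unknown?

We answer these questions for models with $|h_i|+\sum_j|J_{ij}|\le\lambda$ at every site. The number $\lambda$ plays the role of an inverse temperature and is arbitrary. Our constants depend on it, but not on $N$ or on the correlation length. Critical, ordered and frustrated systems are all allowed.

- **Area law.** With exact data, the total squared error of the couplings fitted to a subset of spins, under the same bound $\lambda$, is at most a constant times the interaction across its boundary (Theorem 1).
- **Convergence.** For finite-range lattice models, the Fejér sum of the series over clusters of diameter less than $R$ gives the entropy per spin within $O(1/R)$. The mean-square error on the couplings is also $O(1/R)$ (Theorem 2). In the worst case no procedure of range $R$ does better than $1/(R\log R)$ (Theorem 3).
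- **Unknown graph.** If the graph is planar or finite-dimensional, any fixed accuracy per spin is reached in polynomial time without knowing the graph (Theorem 4). If the degree is bounded and correlations tend to zero with distance, however slowly, $O(N)$ clusters suffice (Theorem 5).

None of these results assumes anything about the inverse susceptibility. For zero-field ferromagnets we do prove a bound on its field–field block, valid at every site of every graph (Theorem 6).

Section II fixes notation and reviews earlier methods. Section III introduces the expansion and proves the area law, and Section IV sums the series. The algorithm is given in Section V, and ferromagnets are treated in Section VI. The longer proofs are in the appendices.

## II. The inverse Ising problem: formulation and known results

### A. Cross-entropy and regularization

We use spins $\sigma_i=\pm1$. The parameters $\mathbf J=\{h_i,J_{ij}\}$ define

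$$P_{\mathbf J}[\sigma]=\frac1{Z[\mathbf J]}\exp\Big(\sum_ih_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big).$$

The data $\mathbf p=\{m_i,p_{ij}\}$ are numbers in $[-1,1]$, and the cross-entropy is

$$S[\mathbf J|\mathbf p]=\log Z[\mathbf J]-\sum_ih_im_i-\sum_{i<j}J_{ij}p_{ij}.$$

Let $\mathbf p^*$ be the exact averages $\langle\sigma_i\rangle$, $\langle\sigma_i\sigma_j\rangle$ under $P_{\mathbf J}$, and let $S^*$ be the entropy of $P_{\mathbf J}$. Then, for any $\mathbf J'$,

$$S[\mathbf J'|\mathbf p^*]=S^*+D_{\rm KL}(P_{\mathbf J}\|P_{\mathbf J'}).\tag{1}$$

The *width* of $\mathbf J$ is $\max_i\big(|h_i|+\sum_j|J_{ij}|\big)$. We fix $\lambda>0$, assume throughout that the true model has width at most $\lambda$, and impose the same convex constraint on every fit. This is a form of $L_1$ regularization.

The data are *$\eta$-accurate* if each entry of $\mathbf p$ is within $\eta$ of the corresponding entry of $\mathbf p^*$. By Hoeffding's inequality, averages over $B\ge2\eta^{-2}\log(2N^2/\gamma)$ independent configurations are $\eta$-accurate with probability at least $1-\gamma$. For such data, and parameters of width at most $\lambda$ on $K$ spins,

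$$\big|S[\,\cdot\,|\mathbf p]-S[\,\cdot\,|\mathbf p^*]\big|\le\lambda\eta K.\tag{2}$$

### B. Error on the parameters

Write $\delta\mathbf J=\mathbf J'-\mathbf J$. We measure the error of $\mathbf J'$ by

$$\mathcal E(\mathbf J')=\sum_{i<j}\delta J_{ij}^2+\sum_i\Big(\delta h_i+\sum_j\delta J_{ij}m_j^*\Big)^2 .$$

The first sum runs over all pairs, so spurious couplings are counted. Set

$$\kappa=e^{-6\lambda-2\sqrt{2\lambda}},\qquad C_\lambda=11(1+\lambda)\kappa^{-4}.$$

**Lemma 1.** *Let $\mathbf J$ and $\mathbf J'$ have width at most $\lambda$.*

*(a) Every eigenvalue of the covariance matrix of the spins under $P_{\mathbf J}$ is at least $\kappa$.*

*(b) $\mathcal E(\mathbf J')\le C_\lambda\,D_{\rm KL}(P_{\mathbf J}\|P_{\mathbf J'})$.*

The proof is in Appendix A. No bound on the degree is needed, which matters because fitted networks are usually dense.

The error $\mathcal E$ also controls the graph. If all nonzero couplings satisfy $|J_{ij}|\ge\alpha$, thresholding $J'$ at $\alpha/2$ misclassifies at most $4\mathcal E/\alpha^2$ pairs.

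The fields can be recovered when the true degrees are at most $d$. Keep the $d$ entries of largest modulus in each row of $J'$, and add the discarded terms $J'_{ij}m^*_j$ to $h'_i$. The truncated row differs from the true one in at most $2d$ places, and its Euclidean error is at most doubled. The corrected fields therefore have total squared error at most $32d\,\mathcal E$. Using $m_j$ in place of $m^*_j$ changes each of them by at most $\lambda\eta$.

### C. Methods

What is known depends on the available data.

- *Full configurations.* Every coupling can be inferred efficiently at any temperature [5,6]. These methods do not give the entropy.
- *Higher moments.* Correlations of order $O(\lambda+\log\frac1\epsilon)$ suffice to infer every coupling within $\epsilon$ [7].
- *Pair correlations.* Unless RP = NP, no algorithm for general bounded-degree graphs is polynomial in $N$ and in the inverse accuracy [3,4]. The problem is tractable on trees and related factorized models [8,9], at high temperature [10], and when the partition function can be approximated, as for ferromagnets [11]. A greedy heuristic for zero-field planar models is given in [12].

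We know of no earlier guarantee from pair correlations alone for an unknown planar or finite-dimensional graph with arbitrary signs, fields and temperature.

Several of our ingredients have a history. Lemma 1 is a quantitative form of the strict convexity of the pressure [13]. Versions for local interactions appear in [14], and conditioning on a subset of spins is used for a related purpose in [15]. The cutting estimate (3) below is the one behind the area law for mutual information [16]. Convex upper bounds on $\log Z$ have long been used for parameter fitting [17], and decompositions into small blocks are standard in approximation schemes for the direct problem [18].

## III. Cluster expansion of the cross-entropy

### A. Principle of the expansion

For a nonempty set $\Gamma$ of spins, let $S_\Gamma$ be the minimum of the cross-entropy over models on $\Gamma$ of width at most $\lambda$. By strict convexity the minimizer $\mathbf J^\Gamma$ is unique, and we extend it by zero outside $\Gamma$. Both depend only on the data inside $\Gamma$. As in [1], with no reference entropy, the cluster contributions are defined by

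$$S_\Gamma=\sum_{\Gamma'\subset\Gamma}\Delta S_{\Gamma'},\qquad \mathbf J^\Gamma=\sum_{\Gamma'\subset\Gamma}\Delta\mathbf J^{\Gamma'}.$$

For a partition $\mathcal P$ of the spins, let $\operatorname{cut}(\mathcal P)$ be the sum of $|J_{ij}|$ over pairs in different blocks. Deleting these couplings changes $\log Z$ by at most $\operatorname{cut}(\mathcal P)$, and the linear part of the cross-entropy by at most the same amount. The resulting model factorizes over the blocks. Writing $\mathbf J|_\Gamma$ for the restriction of $\mathbf J$ to $\Gamma$, we obtain, for arbitrary data,

$$\sum_{\Gamma\in\mathcal P}S_\Gamma\le\sum_{\Gamma\in\mathcal P}S\big[\mathbf J|_\Gamma\,\big|\,\mathbf p\big]\le S[\mathbf J|\mathbf p]+2\operatorname{cut}(\mathcal P).\tag{3}$$

### B. Area law for a partially observed system

Experiments usually record only part of a system. The unobserved spins may change the correlations throughout the observed region, for instance by selecting a phase. Their total effect on the fitted couplings is nevertheless a boundary effect.

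**Theorem 1.** *Let the data be $\eta$-accurate for a model of width at most $\lambda$, on any graph. For every set $\Gamma$,*

$$\sum_{i<j\in\Gamma}\big(J^\Gamma_{ij}-J_{ij}\big)^2\le2C_\lambda\Big(\sum_{i\in\Gamma,\,j\notin\Gamma}|J_{ij}|+\lambda\eta|\Gamma|\Big).$$

*Proof.* Let $\mathbf J'$ equal $\mathbf J^\Gamma$ on $\Gamma$ and $\mathbf J$ on the complement, with no coupling between the two. By minimality and (2),

$$S[\mathbf J^\Gamma|\mathbf p^*]\le S\big[\mathbf J|_\Gamma\,\big|\,\mathbf p^*\big]+2\lambda\eta|\Gamma|,$$

where both models are taken on $\Gamma$. Add the cross-entropy of the complement and use the second inequality of (3) with the data $\mathbf p^*$. By (1), $D_{\rm KL}(P_{\mathbf J}\|P_{\mathbf J'})$ is at most twice the bracket in the statement. Lemma 1(b) concludes. ∎

## IV. Summation of the cluster expansion

### A. Positive weights

Call $w=\{w_\Gamma\}$ *admissible* if $w_\Gamma\ge0$ and $\sum_{\Gamma\ni i}w_\Gamma=1$ for every $i$. Define

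$$S_w=\sum_\Gamma w_\Gamma S_\Gamma=\sum_\Gamma\phi_\Gamma\,\Delta S_\Gamma,\qquad\mathbf J_w=\sum_\Gamma w_\Gamma\mathbf J^\Gamma=\sum_\Gamma\phi_\Gamma\,\Delta\mathbf J^\Gamma,\tag{4}$$

where $\phi_\Gamma=\sum_{\Gamma'\supset\Gamma}w_{\Gamma'}\in[0,1]$. This is the series of [1] with convergence factors $\phi_\Gamma$. The advantage of positive weights is that a good value of $S_w$ forces the parameters to be good too.

**Lemma 2.** *For admissible $w$ and arbitrary data, $\mathbf J_w$ has width at most $\lambda$ and $S[\mathbf J_w|\mathbf p]\le S_w$. If the data are $\eta$-accurate for $\mathbf J$ and $S_w\le S[\mathbf J|\mathbf p]+2\epsilon N$, then*

$$\frac{|S_w-S^*|}N\le2\epsilon+\lambda\eta,\qquad\frac{D_{\rm KL}(P_{\mathbf J}\|P_{\mathbf J_w})}N\le2(\epsilon+\lambda\eta),\qquad\frac{\mathcal E(\mathbf J_w)}N\le2C_\lambda(\epsilon+\lambda\eta).\tag{5}$$

*Proof.* The parameters of $\mathbf J_w$ at site $i$ are a convex combination of those of the $\mathbf J^\Gamma$ with $\Gamma\ni i$. This gives the bound on the width.

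Finner's generalization of Hölder's inequality [19] states that, on a product probability space,

$$\mathbb E\prod_\Gamma f_\Gamma^{w_\Gamma}\le\prod_\Gamma(\mathbb Ef_\Gamma)^{w_\Gamma}$$

whenever $w$ is admissible and each $f_\Gamma\ge0$ depends only on the coordinates in $\Gamma$. Take uniform spins, and let $f_\Gamma$ be the Boltzmann weight of $\mathbf J^\Gamma$. The powers of 2 cancel because $\sum_\Gamma w_\Gamma|\Gamma|=N$. Hence $\log Z[\mathbf J_w]\le\sum_\Gamma w_\Gamma\log Z_\Gamma$, where $Z_\Gamma$ is the partition function of $\mathbf J^\Gamma$ on $\Gamma$. The rest of the cross-entropy is linear, so $S[\mathbf J_w|\mathbf p]\le S_w$.

By (1) and (2),

$$S^*+D_{\rm KL}(P_{\mathbf J}\|P_{\mathbf J_w})-\lambda\eta N\le S[\mathbf J_w|\mathbf p]\le S_w\le S^*+(2\epsilon+\lambda\eta)N.$$

This gives the first two bounds in (5), and Lemma 1(b) gives the third. ∎

### B. Convergence on lattices

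Let the spins occupy a finite subset of $\mathbb Z^D$, and set

$$\mu=\frac1N\sum_{i<j}|J_{ij}|\,\|i-j\|_1 .$$

For interactions of finite range, $\mu$ is bounded independently of $N$. Let $\ell_a(\Gamma)$ be the difference between the largest and smallest $a$-th coordinates in $\Gamma$.

**Theorem 2.** *Let the data be $\eta$-accurate for a lattice model of width at most $\lambda$. For every integer $R\ge1$, the series (4) with the Fejér factors*

$$\phi_\Gamma=\prod_{a=1}^D\Big(1-\frac{\ell_a(\Gamma)}R\Big)_+$$

*satisfies (5) with $\epsilon=\mu/R$.*

*Proof.* Partition the spins by a grid of cubes of side $R$, shifted uniformly at random. Let $w_\Gamma$ be the probability that $\Gamma$ is a block. These weights are admissible, and $\phi_\Gamma$, the probability that $\Gamma$ lies within one block, is the stated product. A pair $i,j$ is separated with probability at most $\|i-j\|_1/R$. Averaging (3) gives the hypothesis of Lemma 2. ∎

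The same proof applies on a torus whose side is a multiple of $R$ larger than $R$. For a translation-invariant model with exact data, the output is then translation invariant, so at *every* site $i$,

$$\sum_j\big((J_w)_{ij}-J_{ij}\big)^2\le4C_\lambda\,\mu/R .$$

This covers the critical ferromagnet in any dimension, uniformly in the volume.

### C. The rate cannot be substantially improved

Say that a procedure has *range $R$* if its estimate of $J_{ij}$ depends only on the one- and two-point averages of spins within distance $R$ of $i$ or $j$, in the maximum norm. The Fejér sum has range $R$.

**Theorem 3.** *There are absolute constants $\lambda_0,r_0,c>0$ with the following property. For every integer $R\ge2$ there are arbitrarily large rectangles of $\mathbb Z^2$ carrying two zero-field models, of width at most $\lambda_0$ and interaction range at most $r_0$, such that any procedure of range $R$, given exact data, satisfies*

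$$\frac1N\sum_{i<j}\big(J^{\rm inf}_{ij}-J_{ij}\big)^2\ge\frac c{R\log R}$$

*for one of the two models.*

The construction is in Appendix B. In it, some couplings are wrong by a fixed amount however large $R$ is. For general inhomogeneous models, the mean square in Theorem 2 therefore cannot be replaced by a maximum.

## V. Adaptive algorithm for an unknown graph

### A. Selection of the clusters

Lemma 2 shows how to proceed when the positions of the spins are unknown: choose the weights that make $S_w$ smallest. The inputs are the data, $\lambda$, and a maximal cluster size $k$.

> **A1.** Let $\mathcal L$ be the list of all clusters of at most $k$ spins.
>
> **A2.** For each $\Gamma\in\mathcal L$, compute $S_\Gamma$ and $\mathbf J^\Gamma$.
>
> **A3.** Minimize $S_w$ over admissible weights supported on $\mathcal L$. This is a linear program.
>
> **A4.** Return $S_w$ and $\mathbf J_w$.

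Call a model *$(\epsilon,k)$-separable* if some partition into blocks of at most $k$ spins has $\operatorname{cut}(\mathcal P)\le\epsilon N$.

**Theorem 4.** *If the data are $\eta$-accurate for an $(\epsilon,k)$-separable model of width at most $\lambda$, the output satisfies (5). For arbitrary data, the output satisfies*

$$S[\mathbf J_w|\mathbf p]\le S[\mathbf J|\mathbf p]+2\epsilon N$$

*for every $(\epsilon,k)$-separable $\mathbf J$ of width at most $\lambda$.*

*Proof.* Giving weight one to each block of a separating partition is feasible in A3. By (3), the minimum is at most $S[\mathbf J|\mathbf p]+2\epsilon N$. Apply Lemma 2. ∎

The algorithm does not have to find the separating partition, and the fractional solution needs no rounding. The second statement covers data that do not come from an Ising model.

The size $k$ is independent of $N$ in two broad cases.

- *Lattice models with unlabelled sites.* By the proof of Theorem 2, some grid has cut at most $\mu N/R$. Hence $k=\lceil\mu/\epsilon\rceil^D$ suffices.
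- *Planar graphs.* One can remove $O(N/\sqrt k)$ vertices so that all remaining components have at most $k$ vertices. The same holds for graphs that exclude any fixed minor [20]. Making each removed vertex a block gives a cut of $O(\lambda N/\sqrt k)$. Hence $k=O(1+\lambda^2/\epsilon^2)$ suffices, with no bound on the degrees.

Each fit in A2 is a convex problem in $O(k^2)$ variables, whose objective involves a sum over $2^k$ configurations. Solving it within $\epsilon|\Gamma|$ is enough, since this only adds $\epsilon N$ to the bound on $S_w$. The program A3 has at most $N^k$ variables. For fixed $\lambda$ and fixed accuracy per spin, the time is therefore polynomial in $N$, and $B=O(\log N)$ configurations suffice.

### B. Recursive construction of the clusters

In [1], clusters are grown by merging smaller ones that overlap. A rule of this type can be justified. Let $c_{ij}=p_{ij}-m_im_j$, fix a threshold $\Theta>0$, and replace A1 by the following step.

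> **A1′.** Put in $\mathcal L$ all single spins and all pairs with $|c_{ij}|>\Theta$. For $K=2,\dots,k-1$, add the union of any two clusters of size $K$ in $\mathcal L$ that share $K-1$ spins.

This produces exactly the connected sets of at most $k$ spins in the graph $\{|c_{ij}|>\Theta\}$. Indeed, a connected set is the union of the two sets obtained by deleting one or the other of two leaves of a spanning tree.

In a frustrated system, a strong bond can have zero correlation and be missed by this rule. The next lemma shows that this cannot happen throughout a cut. Write $c^*_{ij}$ for the exact connected correlations.

**Lemma 3.** *For a model of width at most $\lambda$ and any partition, with sums over the pairs lying in different blocks,*

$$\sum J_{ij}^2\le\tfrac12C_\lambda\sum J_{ij}\,c^*_{ij}.$$

*Proof.* Two independent copies $\sigma,\sigma'$ form an Ising model of width at most $\lambda$ on $2N$ spins. Exchanging $\sigma_i$ and $\sigma'_i$ for all $i$ in a set $U$ gives another such model, with the same partition function. For each pair that crosses the boundary of $U$, the term $J_{ij}(\sigma_i\sigma_j+\sigma'_i\sigma'_j)$ becomes $J_{ij}(\sigma_i\sigma'_j+\sigma'_i\sigma_j)$. Nothing else changes.

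Summing over the crossing pairs, the divergence between the two models is $2\sum J_{ij}c^*_{ij}$, while $\mathcal E\ge4\sum J_{ij}^2$. Apply Lemma 1(b). Finally, average over sets $U$ that contain each block independently with probability $\frac12$. ∎

**Theorem 5.** *Let the data be $\eta$-accurate for an $(\epsilon,k)$-separable model of width at most $\lambda$ and degree at most $d$. With A1′, the output satisfies (5) with $\epsilon$ replaced by*

$$\epsilon'=\sqrt{C_\lambda\,d\,(\epsilon+\lambda\Theta+3\lambda\eta)}.$$

*If each spin has at most $Q\ge1$ partners with $|c_{ij}|>\Theta$, the list contains at most $kQ^{2k}N$ clusters.*

*Proof.* Split each block of a separating partition into its connected components in the threshold graph. The new blocks belong to $\mathcal L$. Newly separated pairs have $|c^*_{ij}|\le\Theta+3\eta$, and all pairs have $|c^*_{ij}|\le1$.

By Lemma 3, the sum of $J_{ij}^2$ over the new cut is at most $C_\lambda(\epsilon+\lambda\Theta+3\lambda\eta)N$. There are at most $dN$ bonds, so the Cauchy–Schwarz inequality bounds the new cut by $\epsilon'N$. Conclude as in Theorem 4. For the count, each connected set of size $K$ is traced by a walk of $2(K-1)$ steps. ∎

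Suppose that the connected correlations of a lattice model tend to zero with distance, uniformly in the volume, and take $\eta\le\Theta/6$. Then $Q$ is independent of $N$, and only $O(N)$ clusters are fitted. By Griffiths' inequalities and the absence of long-range order at the critical point [21], this includes critical nearest-neighbour ferromagnets with free boundary conditions in every dimension $D\ge2$. Linear growth of this kind was observed numerically in [1] on critical grids.

## VI. The inverse susceptibility of ferromagnets

For ferromagnets, one can control a form of locality at every site. At zero field let $G_{ij}=\langle\sigma_i\sigma_j\rangle$. Spin-flip symmetry decouples the fields from the couplings, so $G^{-1}$ is the field–field block of the inverse susceptibility. Its off-diagonal entries give the mean-field couplings $J^{\rm MF}_{ij}=-(G^{-1})_{ij}$, the lattice analogue of the Ornstein–Zernike direct correlation function. The argument of [1] rests on the belief that this function has a shorter range than $G$.

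**Theorem 6.** *For a zero-field ferromagnet of width at most $\lambda$ on any finite connected graph, and every site $i$,*

$$\sum_{j\ne i}\left(\frac{J^{\rm MF}_{ij}-J_{ij}}{G_{ij}}\right)^2\le\frac{\lambda^2e^{2\lambda}}\kappa .$$

The proof is in Appendix C. By the Cauchy–Schwarz inequality, for any set $A\not\ni i$,

$$\sum_{j\in A}\big|J^{\rm MF}_{ij}-J_{ij}\big|\le\frac{\lambda e^\lambda}{\sqrt\kappa}\Big(\sum_{j\in A}G_{ij}^2\Big)^{1/2}.\tag{6}$$

Thus the direct correlation function is summable as soon as the correlation is square-summable, even if the susceptibility diverges. The lace expansion [22] gives sharper decay, but needs a small parameter.

For example, take any nearest-neighbour couplings between $0$ and the critical value, on a finite subset of $\mathbb Z^D$ with $D\ge5$. Griffiths' inequalities and the infrared bound [23] give $G_{ij}\le C|i-j|^{2-D}$. Applying (6) on each connected component, we get, for $r\ge1$,

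$$\sum_{j:\,|i-j|>r}|J^{\rm MF}_{ij}|\le C'r^{-(D-4)/2},$$

where $C'$ depends only on $D$.

## VII. Conclusion and perspectives

For models of bounded width on lattices and planar graphs, clusters of bounded size determine the entropy per spin and, in mean square, the couplings. The size needed depends on the accuracy, the width and the geometry, and not on the correlation length. The clusters can be selected from the pair correlations alone.

Several questions remain open. Our convergence theorem concerns positive summation weights, and says nothing about the series ordered by $|\Delta S_\Gamma|$ as in [1]. Theorem 6 does not cover the coupling–coupling block of the inverse susceptibility, whose decay was conjectured there. Finally, when long-range order is present and the graph is unknown, our running time is a polynomial whose degree grows with the accuracy. A construction rule that gives $O(N)$ clusters in this case would be useful.

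## Appendix A: Proof of Lemma 1

**Decoupling the spins.** We use the Hubbard–Stratonovich transformation. Let $J$ be the symmetric coupling matrix, with zero diagonal. The matrix $M=J+2\lambda\,\mathrm{Id}$ is positive definite. Given $\sigma\sim P_{\mathbf J}$, let $Y$ be Gaussian with mean $M\sigma$ and covariance $M$.

The couplings cancel in the joint density. Given $Y$, the spins are therefore independent, with means $t_i=\tanh(h_i+Y_i)$ and variances $v_i=1-t_i^2$. We have $v_i\ge e^{-2|h_i+Y_i|}$ and $\mathbb E\big[|h_i+Y_i|\,\big|\,\sigma\big]\le3\lambda+\sqrt{2\lambda}$. Jensen's inequality gives

$$\mathbb E[v_i\,|\,\sigma]\ge\kappa.\tag{A1}$$

Hence $\operatorname{Var}\big(\sum_ja_j\sigma_j\big)\ge\sum_ja_j^2\,\mathbb Ev_j\ge\kappa\sum_ja_j^2$, which is (a).

**A variational bound.** Put

$$X=\sum_i\delta h_i\sigma_i+\sum_{i<j}\delta J_{ij}\sigma_i\sigma_j,\qquad X_i=\delta h_i+\sum_j\delta J_{ij}\sigma_j .$$

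Then $D_{\rm KL}=\log\langle e^X\rangle-\langle X\rangle$ and $|X_i|\le2\lambda$. Independently of $(\sigma,Y)$, form a random set $I$ by including each site independently with probability $\rho=\kappa^2/2$. Let $\mathcal F$ be generated by $I$, $Y$ and the spins outside $I$. By Jensen's inequality,

$$D_{\rm KL}\ge\mathbb E\Big[\log\mathbb E[e^X|\mathcal F]-\mathbb E[X|\mathcal F]\Big].\tag{A2}$$

Given $\mathcal F$, the spins of $I$ are independent with means $t_i$. Let $b_i=\mathbb E[X_i|\mathcal F]$ and $s=1/(4+4\lambda)$. Consider the product measure on $I$ with means $t_i+u_i$, where $u_i=s\,v_ib_i$. These means lie in $[-1,1]$, because $|u_i|\le4\lambda s(1-|t_i|)$.

The relative entropy of this measure with respect to the conditional law is at most $\sum_{i\in I}u_i^2/v_i$, by the $\chi^2$ bound at each site. Since $X$ is multilinear, its mean increases by

$$\sum_{i\in I}u_ib_i+\sum_{i<j\in I}\delta J_{ij}u_iu_j\ge\sum_{i\in I}\big(u_ib_i-\lambda u_i^2\big).$$

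By the Gibbs variational principle, the bracket in (A2) is at least

$$\big(s-(1+\lambda)s^2\big)\sum_{i\in I}v_ib_i^2=\frac3{16(1+\lambda)}\sum_{i\in I}v_ib_i^2.\tag{A3}$$

**Averaging.** The variable $v_i$ is $\mathcal F$-measurable, and $\operatorname{Var}(X_i|\mathcal F)\le\sum_{j\in I}\delta J_{ij}^2$. Using (A1) and then (a),

$$\mathbb E[v_ib_i^2\,|\,i\in I]\ge\kappa\langle X_i^2\rangle-\rho\sum_j\delta J_{ij}^2\ge\kappa\langle X_i\rangle^2+\frac{\kappa^2}2\sum_j\delta J_{ij}^2 .$$

The sum of the right side over $i$ is at least $\kappa^2\mathcal E$. With (A2) and (A3), this gives $D_{\rm KL}\ge3\kappa^4\mathcal E/(32(1+\lambda))$, which implies (b). ∎

## Appendix B: Proof of Theorem 3

We build two interacting subsystems whose cross-correlations vanish near one of their two contacts. The other contact, far away, cancels them.

**An ordered strip.** Take an $L\times W$ grid, with $L=2R$, $W=\lceil\log L\rceil$ and nearest-neighbour coupling $2$. Let $a_0,a_1$ be the spins at the two bottom corners.

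If $a_0\ne a_1$, some minimal cut between them consists of unsatisfied bonds. By the Peierls argument, a given cut of $n$ bonds is unsatisfied with probability at most $e^{-4n}$. Such a cut is a dual path from the bottom side to one of the other sides. If $n<W$, it must start within $n$ bonds of a corner. If $n\ge W$, it has at most $L\le e^n$ starting points. In both cases there are at most $(3e)^n$ such cuts. Thus

$$P(a_0\ne a_1)\le\sum_{n\ge1}(3e^{-3})^n<\tfrac14,\qquad\text{so}\qquad\langle a_0a_1\rangle\ge\tfrac12 .$$

**One unit.** Take three independent strips $a,b,c$. At each end $u\in\{0,1\}$ add four spins $x_{u,s}$, indexed by the sign vectors $s\in\{\pm1\}^3$ with $s_1s_2s_3=-1$. Couple them through the terms

$$x_{u,s}\,(s_1a_u+s_2b_u+s_3c_u).$$

Put $\tau_u=a_ub_uc_u$ and $\Phi_u=\sum_sx_{u,s}$. The four local fields at the end $u$ are $\tau_u\cdot(-3,1,1,1)$, in some order. Summing over the added spins therefore gives a constant, and the strips remain independent.

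Moreover, $\Phi_u$ can be represented as $\tau_u\xi_u$, with $\xi_0,\xi_1$ independent of each other and of the strips. Each is distributed as the sum $\xi$ of four independent spins in the fields $(-3,1,1,1)$. In particular, $\mathbb E\xi=3\tanh1-\tanh3>1$.

**Two units.** Take a second, primed unit. Define the models $\mathbf J^\pm$ by adding

$$\pm\big(\Phi_1\Phi'_1-\delta\,\Phi_0\Phi'_0\big)$$

to the exponent of the Boltzmann weight. Flipping all primed spins exchanges the two models. They therefore have equal correlations within each unit, and opposite correlations between the units.

Flipping two strips of one unit, and permuting its added spins accordingly, preserves the energy. These symmetries can flip any given strip, and they act transitively on the four added spins at each end. Hence every correlation between the units that involves a strip spin vanishes, and

$$\langle x_{0,s}\,x'_{0,s'}\rangle=\tfrac1{16}\langle\Phi_0\Phi'_0\rangle .$$

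**Choice of $\delta$.** Let $f(\delta)=\langle\Phi_0\Phi'_0\rangle$ in the model $\mathbf J^+$. At $\delta=0$, summing over the added spins weights the six strips by a multiple of $1+t\,\tau_1\tau'_1$, where

$$t=\frac{\mathbb E\sinh(\xi\xi')}{\mathbb E\cosh(\xi\xi')}$$

and $\xi'$ is an independent copy of $\xi$. This absolute constant is positive, since the numerator equals $\sum_{n\ \rm odd}(\mathbb E\xi^n)^2/n!$. Therefore

$$f(0)=(\mathbb E\xi)^2\,t\,\langle a_0a_1\rangle^6\ge t/64 .$$

Also $f'=-\operatorname{Var}(\Phi_0\Phi'_0)\ge-256$. At $\delta=0$, the value $\Phi_0\Phi'_0=-16$ has probability bounded below by an absolute constant. So $f(\delta_1)<0$ for some absolute $\delta_1$. We choose $\delta\in[2^{-14}t,\delta_1]$ with $f(\delta)=0$.

The two models now have the same one- and two-point averages, except for pairs that involve the added spins at the end $1$. Sixteen couplings at the end $0$ equal $-\delta$ in one model and $+\delta$ in the other.

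**Embedding.** Assign to each position of the grid a $4\times4$ block of $\mathbb Z^2$. It holds six strip spins and at most eight added spins. Unused sites carry free spins. Repeat the pattern independently in cells of size $8L\times4W$, with the same sign in every cell. The width and the interaction range are bounded by absolute constants, and every end $0$ is farther than $R$ from every end $1$.

A procedure of range $R$ thus returns the same estimates at the ends $0$ for both models. Since $(y-\delta)^2+(y+\delta)^2\ge2\delta^2$, its average squared error per cell is at least $16\delta^2$ for one of them. A cell has $32LW=O(R\log R)$ sites. ∎

## Appendix C: Proof of Theorem 6

For a set $A$ of sites, let $G^A$ be the correlation matrix of the model with $A$ deleted, extended by zeros. Take any vector $f$ with $f_i=0$, and put $y=G^{-1}f$.

**Fields decrease the covariance as a quadratic form.** Ding, Song and Sun [24] proved that the magnetizations of a ferromagnet satisfy

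$$m_j(g+h)-m_j(g-h)\le m_j(h)-m_j(-h)$$

for all real fields $g$ and all $h\ge0$. Since $m_j$ is odd, this reads $m_j(h+g)+m_j(h-g)\le2m_j(h)$. The Hessian of $m_j$ at $h$ is therefore negative semidefinite. That Hessian is $\partial C/\partial h_j$, where $C(h)$ is the covariance matrix. Hence $C(sh)$ decreases with $s\ge0$ as a quadratic form.

Apply this to the model with $i$ deleted, and take $h_j=J_{ij}$. This field corresponds to conditioning on $\sigma_i=1$. Extending vectors and matrices by zero at $i$, we have

$$C(0)=G^{\{i\}},\qquad C(h)_{jl}=G_{jl}-G_{ji}G_{il},\qquad m_j(h)=G_{ij}\quad(j\ne i).\tag{C1}$$

For every vector $z$, it follows that

$$z^{\mathsf T}G^{\{i\}}z\ge z^{\mathsf T}C(h)z=\min_t\,(z+te_i)^{\mathsf T}G\,(z+te_i).$$

This holds at any site of any zero-field ferromagnet, so we may delete the sites of $A$ one at a time. This gives

$$y^{\mathsf T}G^Ay\ge\min_{z\in\mathbb R^A}(y+z)^{\mathsf T}G(y+z)=y^{\mathsf T}Gy-f_A^{\mathsf T}(G_{AA})^{-1}f_A .$$

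By Lemma 1(a), for every $A$,

$$\Psi(A):=y^{\mathsf T}G^Ay-y^{\mathsf T}Gy+\frac1\kappa\sum_{j\in A}f_j^2\ \ge\ 0.\tag{C2}$$

**An exact average over deleted sets.** We use random currents [25]. A current assigns an integer $n_e\ge0$ to each bond and has weight $\prod_eJ_e^{n_e}/n_e!$. Its sources are the sites of odd total degree. Let $Z_0$ be the total weight of sourceless currents.

By the switching lemma, $Z_0^2(G_{jl}-G_{ji}G_{il})$ is the weight of pairs of currents, with sources $\{j\}\triangle\{l\}$ and $\emptyset$, whose sum connects $i$ to neither $j$ nor $l$. Fix the set $A$ of sites connected to $i$. The currents outside $A$ are then those of the model with $A$ deleted, and removing the sources produces a factor $G^A_{jl}$.

Consequently, if $\mathcal C$ is the cluster of $i$ in the sum of two independent sourceless currents,

$$\mathbb E\,G^{\mathcal C}_{jl}=G_{jl}-G_{ji}G_{il}.\tag{C3}$$

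Taking $j=l$ gives $P(j\in\mathcal C)=G_{ij}^2$. Moreover,

$$P(\mathcal C=\{i\})=\langle\cosh(h\cdot\sigma)\rangle^{-2}\ge e^{-2\lambda},$$

where the average is taken in the model with $i$ deleted.

Since $f_i=0$, equations (C1) and (C3) give

$$\mathbb E\,\Psi(\mathcal C)=\frac1\kappa\sum_jG_{ij}^2f_j^2,\qquad\Psi(\{i\})=y^{\mathsf T}\big(C(0)-C(h)\big)y .$$

By (C2), every term in the expectation is nonnegative. Keeping only $\mathcal C=\{i\}$, we obtain

$$y^{\mathsf T}\big(C(0)-C(h)\big)y\le\frac{e^{2\lambda}}\kappa\sum_jG_{ij}^2f_j^2.\tag{C4}$$

**Conclusion.** We have $0=f_i=y_i+y\cdot m(h)$, with $m(h)=\int_0^1C(sh)h\,ds$. Also $C(h)y=f$, and $y_i=-\sum_{j\ne i}J^{\rm MF}_{ij}f_j$. Therefore

$$\sum_{j\ne i}\big(J^{\rm MF}_{ij}-J_{ij}\big)f_j=-y_i-h\cdot f=\int_0^1y^{\mathsf T}\big(C(sh)-C(h)\big)h\,ds .$$

As a quadratic form, the matrix in the integral lies between $0$ and $C(0)-C(h)$. Moreover $h^{\mathsf T}C(0)h\le\lambda^2$. The Cauchy–Schwarz inequality and (C4) give

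$$\Big(\sum_{j\ne i}\big(J^{\rm MF}_{ij}-J_{ij}\big)f_j\Big)^2\le\frac{\lambda^2e^{2\lambda}}\kappa\sum_{j\ne i}G_{ij}^2f_j^2 .$$

Choosing $f_j=(J^{\rm MF}_{ij}-J_{ij})/G_{ij}^2$ for $j\ne i$ proves the theorem. ∎
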